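\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\tP}{\underline{\mathbf{P}}}
\newcommand{\eP}{\underline{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\operatorname{Ind}\{#1\}}
\newcommand{\norm}[1]{\|#1\|_1}
\newcommand{\astar}{\alpha^{*}}

\title{Multilinear PageRank Uniqueness and the\\ Two Smallest Teleportation Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

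\begin{document}
\maketitle

\begin{abstract}
The multilinear PageRank vector of an order-$m$ stochastic tensor is unique when
$\alpha<1/(m-1)$. We study the threshold $\astar$ up to which uniqueness holds for all
tensors once the teleportation vector $\vv$ is given. If $\vv$ has a zero entry, then
$\astar=1/(m-1)$. If $\vv$ is positive, with smallest entries $v_1\le v_2$, we prove that
\[
(m-1)\astar-1\;\asymp\;\sqrt{(m-1)v_1}+\min\bigl\{1,\sqrt{(m-1)v_2}\bigr\},
\]
with absolute constants, for every $m\ge3$ and every dimension $n\ge2$. Thus the gain over
$1/(m-1)$ persists as $v_1\to0^+$ with $v_2$ fixed. We show that no contraction argument in
a tensor-independent metric can detect this. In the range given by our lower bound, four
standard iterations converge from every stochastic start, and the occupation vector of the
spacey random surfer converges almost surely. For $m=3$ and $n\ge3$ we locate
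$\astar-1/2$ within a factor of three. For positive $\vv$ with $(m-1)v_2\to\infty$ we find
$\astar$ with its exact leading constant.
\end{abstract}

\section{Introduction}

PageRank has a unique solution for every damping parameter $\alpha<1$, whatever the graph.
One can therefore choose $\alpha$ and the teleportation vector $\vv$ before seeing any data.
Gleich, Lim, and Yu~\cite{GLY} extended PageRank to a stochastic tensor $\tP$ of order $m$
through the polynomial system
\begin{equation}\label{eq:mlpr}
\vx=\alpha\tP\vx^{m-1}+(1-\alpha)\vv .
\end{equation}
Their main theorem is a guarantee of the same kind: if $\alpha<1/(m-1)$, then
\eqref{eq:mlpr} has exactly one stochastic solution, whatever the tensor. Later work
enlarged this range by conditions that are computed from the entries of the tensor
(Section~\ref{sec:earlier}).

In this paper, we keep the tensor arbitrary and ask what a given vector $\vv$ guarantees by
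itself. Let $\astar$ be the threshold below which every tensor has a unique solution. It is
natural to expect that $\astar$ is governed by the smallest entry $v_1$ of $\vv$, since one
zero entry already forces $\astar=1/(m-1)$. This turns out to be false. For positive $\vv$,
the excess $(m-1)\astar-1$ lies within absolute constant factors of
\[
\sqrt{(m-1)v_1}+\min\bigl\{1,\sqrt{(m-1)v_2}\bigr\},
\]
where $v_2$ is the \emph{second} smallest entry (Theorem~\ref{thm:main}). So the range
$\alpha<1/(m-1)$ extends for every positive $\vv$, we know the size of the extension in all
orders and dimensions, and the threshold jumps when a single entry of $\vv$ reaches zero.

The constants in the general theorem are far apart, and we sharpen them in two settings. For
third-order tensors on at least three states, our upper and lower bounds on $\astar-1/2$
differ by a factor of at most three (Theorem~\ref{thm:third}). When $(m-1)v_2\to\infty$, we
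find the threshold to leading order (Theorem~\ref{thm:large}). It is then at least
$(2-o(1))/(m-1)$, however small the positive entry $v_1$ may be, and the constant $2$ is
optimal. If also $(m-1)v_1\to\infty$, the threshold is asymptotic to
$\sqrt{\pi\bar v/(m-1)}$, where $\bar v$ is the harmonic mean of $v_1$ and $v_2$.

Uniqueness is usually proved by showing that the right side of \eqref{eq:mlpr} is a
contraction. When $\alpha>1/(m-1)$ and $v_1$ is small enough, no one metric does this for
all tensors (Section~\ref{sec:metric}). Our proof instead compares vectors with a fixed
solution and uses the balance of flow at the rarest state. It also shows that the
fixed-point, shifted, inner-outer, and inverse iterations of \cite{GLY}, and the spacey
random surfer, converge in the range given by the lower bound of Theorem~\ref{thm:main}
(Section~\ref{sec:algorithms}).

\section{Background}

We fix notation, review the closest results, and collect the probabilistic tools that we need.

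\subsection{Notation}

Throughout, $m\ge3$, $d=m-1$, and there are $n\ge2$ states. A tensor is stochastic if it is
nonnegative and sums to one over its first index. We call $(j_1,\dots,j_d)$ a \emph{word},
and read $\eP(i,j_1,\dots,j_d)$ as the probability that the word is sent to state $i$. The
vectors $\ve_i$ are the standard basis, and $t_\pm=\max\{\pm t,0\}$. We take $0\le\alpha<1$
and a stochastic vector $\vv$, label the states so that
\[
v_1\le v_2\le\dots\le v_n,\qquad\text{and put}\qquad \vw=(1-\alpha)\vv .
\]
For stochastic vectors $\vy^1,\dots,\vy^d$, define the stochastic vector
$F(\vy^1,\dots,\vy^d)$ by
\[
F_i(\vy^1,\dots,\vy^d)=w_i+\alpha\sum_{j_1,\dots,j_d}\eP(i,j_1,\dots,j_d)\,
y^1_{j_1}\cdots y^d_{j_d},
\]
and abbreviate $F(\vy)=F(\vy,\dots,\vy)$. A \emph{solution} is a stochastic vector with
$F(\vx)=\vx$. One exists by Brouwer's theorem, and every solution satisfies $\vx\ge\vw$.

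\subsection{Earlier uniqueness results}\label{sec:earlier}

Besides the condition $\alpha<1/d$ of \cite{GLY}, there are sufficient conditions due to Li
and Ng~\cite{LN}, Li, Liu, Ng, and Vong~\cite{LLNV}, Li, Liu, Vong, and Xiao~\cite{LLVX},
Fasino and Tudisco~\cite{FT}, and Huang and Wu~\cite{HW}. These involve the entries of the
tensor. For instance, for $m=3$ the condition of \cite{FT} is $\alpha\mathcal T(\tP)<1$,
where $\mathcal T(\tP)\le2$ is the exact $1$-norm Lipschitz constant of
$\vx\mapsto\tP\vx^2$ on the simplex. It can allow a larger $\alpha$ than our results do for
a favorable tensor. It reduces to $\alpha<1/2$ when $\mathcal T(\tP)=2$, as happens for the
test problem $\mathbf R_2$ of \cite{GLY}.

For uniform $\vv$, the map $F$ also describes a logic gate with $d$ inputs and symmetric
noise. Hajek and Weller~\cite{HaW} and Evans and Schulman~\cite{ES} found the noise
threshold for two symbols and odd $d$, where the majority gate is extremal. Tan, Ho, and
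Chuang~\cite{THC} used a third symbol to signal errors, and obtained a two-input gate that
retains a bit for $\alpha>3/4$ in our notation. Our examples with several solutions adapt
these two ideas to a nonuniform $\vv$.

\subsection{A probabilistic form of the derivative}\label{sec:prob}

Let $\vz^1,\dots,\vz^d$ be positive stochastic vectors, and let $\vh^1,\dots,\vh^d$ be
vectors with sum zero. Draw independent states $X_j$ with distributions $\vz^j$, and set
\begin{equation}\label{eq:scores}
\varphi_i=\eP(i,X_1,\dots,X_d),\qquad Y_j=h^j(X_j)/z^j(X_j),\qquad T=Y_1+\dots+Y_d .
\end{equation}
Then $\E Y_j=0$ and $\E(Y_j)_+=\frac12\norm{\vh^j}$. At $(\vz^1,\dots,\vz^d)$, the map $F$
and its derivative $\dot F$ in the direction $(\vh^1,\dots,\vh^d)$ are
\[
F_i=w_i+\alpha\E\varphi_i,\qquad \dot F_i=\alpha\E[T\varphi_i].
\]
The $\varphi_i$ are nonnegative and sum to one. Hence, for every set of states $I$ and every
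real $\lambda$,
\begin{equation}\label{eq:basic}
\sum_{i\in I}\bigl(\dot F_i-\lambda F_i+\lambda w_i\bigr)\le\alpha\E(T-\lambda)_+ .
\end{equation}
In particular, $\frac12\norm{\dot F}\le\alpha\E T_+$. The tensor does not appear on the
right of \eqref{eq:basic}, and we estimate that side with the following lemma. Part (a) is
standard, and the three-point comparison behind (d) goes back to Ben-Tal and
Hochman~\cite{BH}. The proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:tools}
In each family below, the $d$ random variables are independent and bounded.
\begin{enumerate}
\item[(a)] If $\E(Y_j-t)_+\le\E(Y_j^*-t)_+$ for all $j$ and all real $t$, then
$\E(\sum_jY_j-t)_+\le\E(\sum_jY_j^*-t)_+$ for all real $t$.
\item[(b)] If $0\le Z_j\le K$, $\E Z_j\le\delta$, and $k\ge1$ is an integer, then
\[ \textstyle\E(\sum_jZ_j-kK)_+\le K\binom d{k+1}(\delta/K)^{k+1}. \]
\item[(c)] For $0\le q\le1$, we have $1-(1-q)^d\le dq/(1+(d-1)q/2)$.
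\item[(d)] If $\E Y_j=0$, $|Y_j|\le K$, and $\E(Y_j)_+\le\delta\le K/2$, then
\[ \textstyle\E(\sum_jY_j)_+\le d\delta\,\bigl(1+(d-1)\delta/K\bigr)^{-1/2}. \]
\end{enumerate}
\end{lemma}

\section{The uniqueness threshold}

For $0\le\tau\le1$, let $\tP_\tau$ be the stochastic tensor with entries
$\tau\eP(i,j_1,\dots,j_d)+(1-\tau)v_i$. The problems $(\alpha,\tP_\tau,\vv)$ and
$(\tau\alpha,\tP,\vv)$ have the same map $F$. So if every tensor has a unique solution for
one value of $\alpha$, the same is true for all smaller values.

\begin{definition}[Uniqueness threshold]
The threshold $\astar=\astar(m,\vv)$ is the supremum of the $\alpha\in[0,1)$ for which
\eqref{eq:mlpr} has a unique solution for every order-$m$ stochastic tensor.
\end{definition}

The theorem of \cite{GLY} says that $d\astar\ge1$. The goal of this section is the following
result.

\begin{theorem}\label{thm:main}
Let $m\ge3$, $d=m-1$, and let $\vv$ be a stochastic vector with smallest entries
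$v_1\le v_2$. If $v_1=0$, then $d\astar=1$. If $v_1>0$, then
\[
1+10^{-5}\,\Phi\;\le\;d\astar\;\le\;1+2016\,\Phi,
\qquad\text{where}\quad \Phi=\sqrt{dv_1}+\min\bigl\{1,\sqrt{dv_2}\bigr\}.
\]
\end{theorem}

We begin with third-order tensors, where the mechanism is easiest to see. We then prove the
lower bound for all orders, and finally construct problems with several solutions.

\subsection{The third-order case}

\begin{theorem}\label{thm:third}
If $m=3$, $n\ge3$, and $\vv$ is positive, then
\[
\frac12+\frac12\sqrt{\frac{v_2}{9+v_2}}\;\le\;\astar\;\le\;
\frac12+\frac12\sqrt{\frac{v_2}{1+v_2}} .
\]
\end{theorem}

Call $(\vx,\vh)$ a \emph{degenerate pair} if $\vx$ is a solution, $\vh\ne0$ has sum zero,
and the derivative of $\vy\mapsto F(\vy)$ at $\vx$ maps $\vh$ to itself. A standard
continuation argument reduces uniqueness to the absence of such pairs.

\begin{lemma}\label{lem:degenerate}
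Let $\vv$ be positive and $m\ge3$. If some tensor has two solutions, then some tensor of the
same order has a degenerate pair for the same $\alpha$ and $\vv$.
\end{lemma}

\begin{proof}
Let $\tP$ have two solutions. The pairs $(\tau,\vx)$ such that $\vx$ is a solution for
$\tP_\tau$ form a compact set, on which $\vx\ge\vw>0$. Suppose that no $\tP_\tau$ has a
degenerate pair. The implicit function theorem on the hyperplane $\sum_ix_i=1$, together
with compactness, shows that the number of solutions is finite and locally constant in
$\tau$. But this number is one at $\tau=0$ and at least two at $\tau=1$.
\end{proof}

For a degenerate pair, take $\vz^j=\vx$ and $\vh^j=\vh$ in \eqref{eq:scores}. Then
\eqref{eq:basic} becomes
\begin{equation}\label{eq:deg}
\sum_{i\in I}(h_i-\lambda x_i+\lambda w_i)\le\alpha\E(T-\lambda)_+ .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:third}]
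Take a degenerate pair with $\norm{\vh}=2$. Put $s_i=h_i/x_i$, $\beta=2-1/\alpha$, and
$K=\sqrt{\alpha/w_2}$. The inequality $\beta\ge2/(3K)$ is equivalent to
$2\alpha-1\ge\sqrt{v_2/(9+v_2)}$. By Lemma~\ref{lem:degenerate}, it suffices to derive a
contradiction from $\beta<2/(3K)$.

First we bound $M=\max_{i\ge2}|s_i|>0$. Choose the sign of $\vh$ so that $s_i=M$ for some
$i\ge2$, and let $q=\E(Y_1-M)_+\in[0,1]$. We have
\[
\textstyle(T-M)_+\le\sum_j(Y_j-M)_++\bigl(\sum_j\min\{(Y_j)_+,M\}-M\bigr)_+ ,
\]
and each minimum has mean $1-q$. Apply \eqref{eq:deg} with $\lambda=M$ and
$I=\{i:s_i\ge M\}$, and then Lemma~\ref{lem:tools}(b). This gives
$q+Mw_2\le\alpha\bigl(2q+(1-q)^2/M\bigr)$, that is,
\[
M/K^2\le\beta q+(1-q)^2/M\le\max\{\beta,1/M\}.
\]
Since $\beta<1/K$, it follows that $M\le K$.

Now choose the sign of $\vh$ so that $h_1\ge0$. Then $Y_j\ge-K$. From \eqref{eq:deg} with
$\lambda=0$,
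\[
1/\alpha\le\E T_+=2-2\,\E\min\{(Y_1)_+,(Y_2)_-\}.
\]
Use $\min\{a,b\}=ab/\max\{a,b\}$ for $a,b>0$. If $s_1\le3K$, we get $\beta\ge2/(3K)$, a
contradiction. If $s_1>3K$, we discard the event $X_1=1$ and get $\beta\ge2(1-h_1)/K$.

In the latter case, let $\lambda=s_1-K$, and let $N$ count the $j$ with $X_j=1$. Then
$T\ge\lambda$ exactly when $N\ge1$. Also
$\E[T;N\ge1]=-\E[T;N=0]=2h_1(1-x_1)=s_1\Pr(N=1)$. Therefore
\[
\E(T-\lambda)_+=K\Pr(N\ge1)-s_1\Pr(N=2)\le2x_1K-x_1h_1 .
\]
By \eqref{eq:deg} with $I=\{1\}$, the left side is at least $x_1K/\alpha$. Hence
$\beta\ge h_1/K$. Since $\max\{h_1,2-2h_1\}\ge2/3$, we again have a contradiction.
\end{proof}

The upper bound is proved in Section~\ref{sec:examples}. The argument above found two losses.
Moderate values of $Y_j$ with opposite signs cancel. A large value can occur only at state
$1$, and there a word that contains state $1$ twice can return it only once.

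\subsection{Sufficient conditions for every order}

We now use the same two losses to prove a global statement. Call a nonempty compact set
$\Omega$ of stochastic vectors \emph{self-sustaining} if
\[
\Omega\subseteq\operatorname{conv}\{F(\vy^1,\dots,\vy^d):\vy^1,\dots,\vy^d\in\Omega\}.
\]

\begin{theorem}\label{thm:global}
Let $\tP$ be an order-$m$ stochastic tensor, let $\vv$ be positive, and let
$d\alpha\le1+10^{-5}\Phi$. If $\vx$ is a solution, then $\{\vx\}$ is the only
self-sustaining set.
\end{theorem}

Each solution forms a self-sustaining set by itself, so this implies the lower bound in
Theorem~\ref{thm:main}. We first quantify the loss at state $1$.

\begin{lemma}\label{lem:rare}
Let $\delta,K,b,u$ be positive numbers with
\[
\theta:=d\delta/K\le1/32,\qquad \delta/2\le b\le\delta,\qquad \sigma:=b/u\ge3K .
\]
In the setting of \eqref{eq:scores}, suppose that for every $j$
\[
\norm{\vh^j}\le2\delta,\qquad |h^j_i|\le Kz^j_i\ \ (i\ge2),\qquad
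h^j_1\le\min\{b,\sigma z^j_1\}.
\]
Then $\E(T-\sigma+K)_+\le(1-\theta/16)\,duK$.
\end{lemma}

\begin{proof}
Put $\lambda=\sigma-K$, $J=\{j:h^j_1>0\}$, $\ell=|J|$, and $f=1-\ell/d$. Note that
$du=db/\sigma\le\theta/3$.

We replace the $Y_j$ by independent variables $Y_j^*$. For $j\notin J$, let
$Y_j^*=(Y_j)_+$, which lies in $[0,K]$. For $j\in J$, let $Y_j^*$ take the values
$\sigma,K,-K$ with probabilities $u,(\delta-b)/K,\delta/K$, and be zero otherwise. These
probabilities sum to at most $2\delta/K\le1$, and $\E Y_j^*=0$.

We check the hypothesis of Lemma~\ref{lem:tools}(a), which is clear for $j\notin J$. Let
$j\in J$. For $t\le-K$ both sides equal $-t$. For $t=0$ the hypothesis says that
$\E(Y_j)_+\le\delta$. For $t\ge K$,
\[
\E(Y_j-t)_+=h_1^j\,(1-tz^j_1/h^j_1)_+\le b\,(1-t/\sigma)_+=\E(Y_j^*-t)_+ .
\]
On $[-K,0]$ and on $[0,K]$, the left side is convex in $t$ and the right side is affine, so
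the inequality holds there too.

It remains to bound $\E(T^*-\lambda)_+$, where $T^*=\sum_jY_j^*$. Let $N$ count the $j$
with $Y_j^*=\sigma$. It is binomial with parameters $\ell$ and $u$. Write
\[
\E(T^*-\lambda)_+=\underbrace{\E[T^*-\lambda;N\ge1]}_{E_1}
+\underbrace{\E[(\lambda-T^*)_+;N\ge1]}_{E_2}
+\underbrace{\E[(T^*-\lambda)_+;N=0]}_{E_3}.
\]

The sum $\sum_{j\in J}Y_j^*$ has mean zero, and its integral over $\{N=0\}$ is
$-\ell b(1-u)^{\ell-1}=-\sigma\Pr(N=1)$. The other variables are independent of $N$, and
their total mean is at most $fd\delta=f\theta K$. Thus
\[
E_1\le K(1+f\theta)\Pr(N\ge1)-\sigma\Pr(N\ge2).
\]
We have $\Pr(N\ge1)\le(1-f)du$ and $\Pr(N\ge2)\ge\binom\ell2u^2(1-du)$. Also
$\binom\ell2\ge(1-2f)_+\binom d2\ge(1-2f)_+d^2/4$ and $\sigma u\ge\delta/2$. Hence
\[
\frac{E_1}{duK}\le1-f+f\theta-\frac\theta8\Bigl(1-2f-\frac\theta3\Bigr)
\le1-\frac\theta8+\frac{\theta^2}{24}.
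\]

If $Y_j^*=\sigma$, then $\lambda-T^*\le\sum_{l\ne j}(Y_l^*)_--K$. Summing over $j$ and using
Lemma~\ref{lem:tools}(b) with $k=1$ gives $E_2\le duK\theta^2/2$.

On $\{N=0\}$, we have $T^*\le\sum_j(Y_j^*)_+\Ind{Y_j^*\ne\sigma}$. With
$k=\lfloor\lambda/K\rfloor\ge2$, Lemma~\ref{lem:tools}(b) gives
$E_3\le K\theta^{k+1}/(k+1)!$. Since $\sigma<(k+2)K$, we have $du>\theta/(2k+4)$, and so
\[
\frac{E_3}{duK}\le\frac{(2k+4)\theta^k}{(k+1)!}\le\frac43\theta^2 .
\]
The three bounds add up to at most $(1-\theta/8+2\theta^2)duK\le(1-\theta/16)duK$.
\end{proof}

When $dv_1$ is large, a variance bound will be enough. Suppose that $\vz^j\ge\vw$ and
$\norm{\vh^j}\le2\delta$. The positive and negative parts of $\vh^j$ each have mass at most
$\delta$, and at least one of them vanishes at state $1$. Therefore
\begin{equation}\label{eq:variance}
\E Y_j^2=\sum_i\frac{(h_i^j)^2}{z_i^j}\le\delta^2\Bigl(\frac1{w_1}+\frac1{w_2}\Bigr).
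\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\Omega$ be self-sustaining. Its elements satisfy $\vy\ge\vw>0$. We repeatedly use the
following fact: the maximum of a convex function on $\Omega$ is at most its value at some
$F(\vy^1,\dots,\vy^d)$ with all $\vy^j\in\Omega$. Define
\[
\delta=\max_{\vy\in\Omega}\tfrac12\norm{\vy-\vx},\qquad
b=\max_{\vy\in\Omega}|y_1-x_1|\le\delta,\qquad
M=\max_{\vy\in\Omega}\max_{i\ge2}\frac{|y_i-x_i|}{x_i},
\]
and suppose that $\delta>0$.

\medskip\noindent\textbf{Large $dv_1$.}
If $\sqrt{dv_1}>4$, the hypothesis gives $d\alpha\le\frac12\sqrt{dv_1}$. In particular,
$\alpha\le\frac12$. Along the segments from $\vx$ to $\vy^1,\dots,\vy^d\in\Omega$,
\eqref{eq:variance} gives
\[
\alpha\E T_+\le\tfrac12\alpha\sqrt{\E T^2}\le\alpha\delta\sqrt{d/v_1}\le\delta/2 .
\]
Integrating $\frac12\norm{\dot F}\le\alpha\E T_+$ yields $\delta\le\delta/2$, a
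contradiction.

So $\sqrt{dv_1}\le4$. Put $\rho=\min\{1,\sqrt{dv_2}\}$. Then $\Phi\le5\rho$, and
\[
\eta:=d\alpha-1\le\rho/20000 .
\]

\medskip\noindent\textbf{Linearization.}
Given $\vy^1,\dots,\vy^d\in\Omega$, use \eqref{eq:scores} with $\vz^j=\vx$ and
$\vh^j=\vy^j-\vx$, and let $R=\prod_j(1+Y_j)$. Then
\begin{equation}\label{eq:exact}
F_i(\vy^1,\dots,\vy^d)-x_i=\alpha\E[(R-1)\varphi_i],\qquad x_i-w_i=\alpha\E\varphi_i .
\end{equation}
The variables $X_j$ and $\varphi_i$ do not depend on the choice of the $\vy^j$. The number
$\E(R-1)_+$ is the total variation distance between two product distributions. Coupling each
coordinate shows that it is at most $1-(1-\delta)^d$. Thus
$\delta\le\alpha(1-(1-\delta)^d)$, and Lemma~\ref{lem:tools}(c) gives
\[
(d-1)\delta\le2\eta,\qquad\text{so that}\qquad 0<d\delta\le4\eta .
\]
Expand the product $R$ and use $\E|Y_j|\le2\delta$ to obtain
\begin{equation}\label{eq:error}
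\alpha\E|R-1-T|\le\alpha\bigl[(1+2\delta)^d-1-2d\delta\bigr]
\le2\alpha d(d-1)\delta^2e^{2d\delta}\le5\eta\delta .
\end{equation}

\medskip\noindent\textbf{The states $i\ge2$.}
We claim that $M\le2d\delta/\rho$. Since $\delta>0$, we have $M>0$. Choose $i\ge2$ and a
sign $\epsilon$ with $\max_\Omega\epsilon(y_i-x_i)=Mx_i$, and put
\[
r=\Bigl(\max_{\vy\in\Omega}\epsilon(y_1-x_1)/x_1-M\Bigr)_+ ,\qquad\text{so that}\quad
rx_1\le\delta .
\]
By \eqref{eq:exact} and \eqref{eq:error}, there are two tuples from $\Omega$, with sums $T$
and $T'$, such that
\[
Mw_i\le\alpha\E[(\epsilon T-M)_+\varphi_i]+5\eta\delta,\qquad
rx_1\le\alpha\E[(\epsilon T'-M)_+\varphi_1]+5\eta\delta .
\]
Indeed, the first follows by subtracting $M(x_i-w_i)=\alpha M\E\varphi_i$ from
$Mx_i\le\alpha\E[\epsilon T\varphi_i]+5\eta\delta$. The second follows in the same way if
$r>0$, and is trivial if $r=0$.

Let $N$ count the $j$ with $X_j=1$. For every tuple from $\Omega$,
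\[
\textstyle(\epsilon T-M)_+\le rN+\bigl(\sum_j\min\{(\epsilon Y_j)_+,M\}-M\bigr)_+ ,
\]
and the last term has mean at most $d^2\delta^2/(2M)$ by Lemma~\ref{lem:tools}(b). The term
$rN$ is the same for both tuples. Since $\varphi_1+\varphi_i\le1$ and
$\alpha\E N=(1+\eta)x_1$, adding the two inequalities gives
\[
Mw_2\le11\eta\delta+(1+\eta)d\delta^2/M .
\]
We have $1-\alpha\ge0.4$, and so $w_2\ge0.4\rho^2/d$. If $M>2d\delta/\rho$, the left side
would exceed $0.8\rho\delta$ while the right side would be below $0.6\rho\delta$. This
proves the claim.

Set $\theta=\rho/32$ and $K=d\delta/\theta$. Then $M\le K/16$ and
$K\le128\eta/\rho<1/12$.

\medskip\noindent\textbf{Cancellation.}
We claim that $b>\delta/2$ and $b>4Kx_1$. If either inequality fails, then
$\E[\,|Y_j|;|Y_j|>4K]\le\delta/2$ for every tuple from $\Omega$. Let
$\mu_j=(\E(Y_j)_+-\delta/2)_+\le\delta/2$. The positive and negative parts of
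$Y_j\Ind{|Y_j|\le4K}$ each have mean at least $\mu_j$. Scale each of them down to have mean
$\mu_j$, and let $Y_j'$ be their difference. Then
\[
\E Y_j'=0,\qquad|Y_j'|\le4K,\qquad\E(Y_j')_+\le\delta/2,\qquad\E(Y_j-Y_j')_+\le\delta/2 .
\]
Apply Lemma~\ref{lem:tools}(d) to the $Y_j'$. We have $(d-1)\delta/(8K)\ge\theta/16$, and
$(1+t)^{-1/2}\le1-t/3$ on $[0,\frac12]$. Hence
\[
\E T_+\le\frac{d\delta}2\Bigl(1-\frac\theta{48}\Bigr)+\frac{d\delta}2
=d\delta\Bigl(1-\frac\theta{96}\Bigr).
\]
By \eqref{eq:exact} and \eqref{eq:error}, some tuple satisfies
$\delta\le\alpha\E T_++5\eta\delta$. Therefore $6\eta\ge\theta/96$, that is,
$\eta\ge\rho/18432$. This contradicts the bound on $\eta$ and proves the claim.

\medskip\noindent\textbf{State $1$.}
Now choose the sign $\epsilon$ so that $\max_\Omega\epsilon(y_1-x_1)=b$, and choose
$\vy^j\in\Omega$ with $\epsilon(F_1(\vy^1,\dots,\vy^d)-x_1)\ge b$. For $0\le t\le1$, put
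\[
\vz^j=\vx+t(\vy^j-\vx),\qquad u=x_1+\epsilon tb,\qquad
g(t)=\epsilon\bigl(F_1(\vz^1,\dots,\vz^d)-u\bigr).
\]
Here $u>0$, because $x_1+\epsilon b$ is the first entry of an element of $\Omega$. We have
$g(0)=0$ and $g(1)\ge0$. Moreover $g'(t)=\dot F_1-b$, where the derivative is taken at the
$\vz^j$ in the directions $\vh^j=\epsilon(\vy^j-\vx)$.

Lemma~\ref{lem:rare} applies to these vectors. For $i\ge2$ we have
$|h_i^j|/z_i^j\le M/(1-M)\le K$. At state $1$ we have $h_1^j\le b$ and
$bz_1^j-h_1^ju=(b-h_1^j)x_1\ge0$. Finally,
$\sigma=b/u\ge b/(x_1+b)>4K/(1+4K)\ge3K$.

At a zero of $g$ we have $F_1=u$. So \eqref{eq:basic}, with $I=\{1\}$ and
$\lambda=\sigma-K$, gives
\[
\dot F_1\le(\sigma-K)u+(1+\eta)(1-\theta/16)uK<\sigma u=b .
\]
Thus $g'<0$ at every zero of $g$ in $[0,1]$. In particular, $g$ is negative just to the
right of $0$. Since $g(1)\ge0$, there is a first positive zero, and at that zero $g'\ge0$.
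This contradiction shows that $\delta=0$.
\end{proof}

\subsection{Problems with several solutions}\label{sec:examples}

We use two families of tensors. A \emph{two-target tensor} sends each word to state $1$ with
a probability $\varphi$ that depends on the word, and to state $2$ otherwise. Its solutions
are the vectors
\[
\vx(q)=\vw+\alpha q\,\ve_1+\alpha(1-q)\,\ve_2\qquad(0\le q\le1)
\]
with $f(q)=q$, where $f(q)$ is the mean of $\varphi$ when the letters are drawn
independently from $\vx(q)$. Since $f$ maps $[0,1]$ continuously into itself, there are
several solutions whenever
\begin{equation}\label{eq:cross}
f(q_-)<q_-\quad\text{and}\quad f(q_+)>q_+\qquad\text{for some }q_-<q_+ .
\end{equation}
Below, $N$ is the number of letters equal to $1$.

\begin{example}\label{ex:zero}
Let $v_1=0$ and $\varphi=\Ind{N\ge1}$. Then $f(q)=1-(1-\alpha q)^d$, and $f(q)=q$ is the
classical survival equation of a branching process. It has the root $0$, and also a positive
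root when $d\alpha>1$.
\end{example}

\begin{example}\label{ex:count}
Let $A=d\alpha\ge64+8\sqrt{dv_1}$, so that $A^2\ge64(A+dv_1)$. Take
$\varphi=\Ind{N>dw_1+A/2}$. Under $\vx(q)$, the count $N$ has mean $dw_1+Aq$ and variance
less than $A+dv_1\le A^2/64$. Chebyshev's inequality gives $f(1/4)<1/4$ and $f(3/4)>3/4$.
Hence $d\astar\le64+8\sqrt{dv_1}$. (This bound is trivial if its right side is at least $d$.)
\end{example}

The second family takes a majority vote between states $1$ and $2$, and uses a third state
for ties. Let $S$ be the number of $1$s in a word minus the number of $2$s.

\begin{lemma}\label{lem:majority}
Let $n\ge3$, let $\vv$ be positive, and let $0<a<1/2$. Draw the letters independently, with
probability $a$ for each of the states $1$ and $2$. If
\[
a=w_2+\alpha\Pr(S>0),\qquad\alpha\E S_+>a,\qquad\alpha\Pr(S=0)\ge w_2,
\]
then some tensor has several solutions.
\end{lemma}

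\begin{proof}
Send a word to state $1$ if $S>0$, and to state $2$ if $S<0$. If $S=0$, send it to state $1$
with the fixed probability $(w_2-w_1)/(\alpha\Pr(S=0))$, and to state $3$ otherwise. Then
$F(\vx)$ depends only on $(x_1,x_2)$. So the solutions correspond to the fixed points of the
planar map $(x_1,x_2)\mapsto(F_1,F_2)$, and $(a,a)$ is one of them.

Raising $x_1$ and lowering $x_2$ makes $S$ stochastically larger, which raises $F_1$ and
lowers $F_2$. At $(a,a)$, the direction $(1,-1)$ has $T=S/a$. It is therefore an eigenvector
of the derivative, with eigenvalue $\alpha\E S_+/a>1$. For small $t>0$, the first step from
$(a+t,a-t)$ thus raises $x_1$ and lowers $x_2$. By monotonicity the whole orbit moves in
this way, and it converges to a second fixed point.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:third}]
For $d=2$ we have $\Pr(S>0)=2a-3a^2$, $\E S_+=2a-2a^2$, and $\Pr(S=0)\ge2a^2$. Let
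$2\alpha-1>\sqrt{v_2/(1+v_2)}$ and $a_0=1-1/(2\alpha)$. Then $0<a_0<1/2$ and
$\alpha a_0^2>w_2$. The function $w_2+\alpha(2a-3a^2)-a$ is positive at $0$ and equals
$w_2-\alpha a_0^2<0$ at $a_0$. So it has a root $a\in(0,a_0)$. At this root
$\alpha\E S_+>a$, and hence $\alpha a^2>w_2$. Lemma~\ref{lem:majority} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v_1=0$, combine Example~\ref{ex:zero} with the bound $d\astar\ge1$ of \cite{GLY}. Let
$v_1>0$. The lower bound follows from Theorem~\ref{thm:global}. For the upper bound, put
$s=\sqrt{dv_2}$. If $s>1/32$, Example~\ref{ex:count} gives
$d\astar-1\le63+8\sqrt{dv_1}\le2016\,\Phi$.

Let $s\le1/32$. Then $v_2<1/2$, so $n\ge3$. Take $a=4s/d$. The probability $p=\Pr(S>0)$
satisfies $4s(1-8s)\le da(1-2a)^{d-1}\le p\le4s$. Define $\alpha=(a-v_2)/(p-v_2)$, which is
the first condition of Lemma~\ref{lem:majority}. Then
\[
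\frac12\le\frac{4s-s^2}{4s}\le d\alpha\le\frac{4s-s^2}{4s-33s^2}\le1+11s<2 .
\]
Next, $\E S_+-p\ge\Pr(S=2)\ge\binom d2a^2(1-2da)\ge3s^2$. So
$\alpha(\E S_+-p)>v_2\ge w_2$, which gives the second condition. The third holds because
$\Pr(S=0)\ge1-2da\ge3/4$ and $3/(8d)\ge v_2$. We conclude that
$d\astar\le1+11s\le1+11\Phi$.
\end{proof}

\subsection{Uniqueness via contraction}\label{sec:metric}

The last step in the proof of Theorem~\ref{thm:global} used the balance $F_1=u$. The next
result explains why we could not simply look for a better metric.

\begin{proposition}
Fix $m\ge3$ and $1/d<\alpha<1$. If $v_1$ is small enough in terms of $m$ and $\alpha$, then
there is no metric on the stochastic vectors $\vy\ge\vw$ in which $\vy\mapsto F(\vy)$
strictly decreases distances for every stochastic tensor.
\end{proposition}

\begin{proof}
The two-target tensors with $\varphi=\Ind{N\ge1}$ and $\varphi=\Ind{X_1=X_2=1}$ act on
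$t=y_1$ by
\[
G(t)=w_1+\alpha\bigl(1-(1-t)^d\bigr)\qquad\text{and}\qquad Q(t)=w_1+\alpha t^2 .
\]
First let $w_1=0$. Then $G$ is increasing and strictly concave with $G'(0)>1$, so it has a
positive fixed point $t_*$ that attracts $(0,1]$. Put $t_+=t_*/2$, and choose $k$ so that
$H=G^k\circ Q$ satisfies $H(t_+)>t_+$. Since $H(0)=H'(0)=0$, we also have $H(t_-)<t_-$ for
some $t_-\in(0,t_+)$. Both inequalities persist for small $w_1>0$, so $H$ has two fixed
points. The two maps $F$ depend only on $y_1$. Hence the corresponding composition of $k+1$
maps has two fixed points, and it cannot strictly decrease distances.
\end{proof}

\section{Tensors of large order}

When $dv_2$ is large, we can identify the leading constant of the threshold. Let $\Pi_t$ be
a Poisson variable with mean $t$. Define $\kappa(0)=2$ and
\[
\kappa(\nu)=\inf_{t>\nu}\ \max_{k=0,1,2,\dots}\frac{t+(t-k)(t-\nu)}{\E(\Pi_t-k)_+}
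\qquad(0<\nu<\infty).
\]
The maximum exists because the numerator is negative for large $k$.

\begin{theorem}\label{thm:large}
For every $m\ge3$ and every positive $\vv$,
\begin{equation}\label{eq:two}
d\astar\ge2-6/\sqrt{dv_2}.
\end{equation}
Moreover, consider a sequence of orders and positive vectors, of any dimensions, along which
$dv_2\to\infty$ and $dv_1\to\nu\in[0,\infty]$. If $\nu<\infty$, then
$d\astar\to\kappa(\nu)$. If $\nu=\infty$, then
\[
\astar=(1+o(1))\sqrt{\frac{2\pi\,v_1v_2}{d\,(v_1+v_2)}} .
\]
\end{theorem}

We use the mean central limit theorem in the form proved by Goldstein~\cite{Gold}. If $T$ is
a sum of $d$ independent copies of a variable $Y$ with mean zero and variance $s^2>0$, then
the distribution function of $T/(s\sqrt d)$ is within $\E|Y|^3/(s^3\sqrt d)$ of the standard
normal one in $L^1$. Consequently,
\begin{equation}\label{eq:clt}
\E T_+\le s\sqrt{d/(2\pi)}+\max|Y| .
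\end{equation}

\begin{proof}
We first isolate the contribution of state $1$ to a degenerate pair. This gives
\eqref{eq:two} and the lower bound for finite $\nu$. The upper bounds come from two-target
tensors.

\medskip\noindent\textbf{A decomposition.}
Take a degenerate pair with $\norm{\vh}=2$ and $0\le h_1\le1$. Let $N$ count the $j$ with
$X_j=1$, and write
\[
A=d\alpha,\qquad\zeta=\frac1{\sqrt{2(d-1)w_2}},\qquad c=\frac{h_1}{x_1(1-x_1)},\qquad
T=c(N-dx_1)+U .
\]
The conditional mean of $Y_j$ given $\Ind{X_j=1}$ is $c(\Ind{X_j=1}-x_1)$, and
$\sum_{i\ge2}h_i^2/x_i\le2/w_2$. So, given $N$, the variable $U$ has mean zero and variance
at most $2(d-N)/((1-x_1)w_2)$. It follows that
\begin{equation}\label{eq:U}
\E U^2\le4d(d-1)\zeta^2,\qquad\E U_+\le d\zeta,\qquad
\E[U_+;N\ge1]\le\frac{dx_1(d-1)\zeta}{\sqrt{1-x_1}} .
\end{equation}
By \eqref{eq:deg} with $\lambda=0$, and since $\E(N-dx_1)_+\le dx_1(1-x_1)$,
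\begin{equation}\label{eq:h1}
1-A\zeta\le\alpha c\,\E(N-dx_1)_+\le Ah_1 .
\end{equation}

\medskip\noindent\textbf{The bound \eqref{eq:two}.}
Since $d\astar\ge1$, we may assume that $dv_2>36$, so $d\ge37$. If \eqref{eq:two} fails,
Lemma~\ref{lem:degenerate} gives a degenerate pair with $A<2-6/\sqrt{dv_2}$. Then
$2(d-1)w_2\ge2\cdot\frac{36}{37}\cdot\frac{35}{37}\,dv_2>\frac{16}9dv_2$. Hence $\zeta<1/8$
and $A<2-8\zeta$. Also $h_1>0$ by \eqref{eq:h1}.

Suppose that $dx_1\ge1$. Since $x_1\le w_1+\alpha\le\frac12+\frac1d$, we have
$dx_1(1-x_1)\ge1-1/d$. By the Cauchy--Schwarz inequality,
\[
\alpha c\,\E(N-dx_1)_+\le\frac{Ah_1}{2\sqrt{dx_1(1-x_1)}}
\le\frac A2\Bigl(1+\frac1{2(d-1)}\Bigr)\le\frac A2(1+\zeta).
\]
Then \eqref{eq:h1} gives $A\ge2/(1+3\zeta)\ge2-6\zeta$, a contradiction.

Suppose that $dx_1<1$. Use \eqref{eq:deg} with $I=\{1\}$ and $\lambda=c(1-dx_1)>0$. Here
$h_1-\lambda x_1=c(d-1)x_1^2$ and $T-\lambda=c(N-1)+U$. On $\{N=0\}$ we use
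$(U-c)_+\le U^2/(4c)$. Since $\E(N-1)_+\le\binom d2x_1^2$, we obtain
\[
\frac{c(d-1)x_1^2}\alpha\le c\binom d2x_1^2+\E[U_+;N\ge1]+\frac{\E U^2}{4c}.
\]
Divide by $cd(d-1)x_1^2$ and use \eqref{eq:U}. With $y=\zeta/h_1$, this gives
$1/A\le\frac12+y+y^2$, and hence $A\ge2-4y$. But \eqref{eq:h1} and $A<2-8\zeta$ imply
$y\le A\zeta/(1-A\zeta)\le2\zeta$. So $A\ge2-8\zeta$, again a contradiction.

\medskip\noindent\textbf{Finite $\nu$: the lower bound.}
For $\nu=0$, use \eqref{eq:two}. Let $\nu>0$, and suppose that $d\astar<A$ along a
subsequence, for a constant $A$. Take degenerate pairs for $\alpha=A/d$. Then $\zeta\to0$,
and $h_1$ stays away from zero by \eqref{eq:h1}. Put
$\psi_d(k)=A\,\E[\varphi_1\mid N=k]\in[0,A]$ and $t_d=dx_1\in[dw_1,dw_1+A]$. Since
$\alpha|\E[U\varphi_1]|\le A\zeta$, the equations for $x_1$ and $h_1$ become
\[
t_d=dw_1+\E\psi_d(N),\qquad 1=\frac{\E[(N-t_d)\psi_d(N)]}{t_d(1-x_1)}+o(1).
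\]
Pass to a subsequence on which $t_d\to t\ge\nu$ and $\psi_d\to\psi$ pointwise. The variables
$N$ converge to $\Pi_t$ in total variation and have bounded second moments. So
\[
\E\psi(\Pi_t)=t-\nu,\qquad\E[(\Pi_t-t)\psi(\Pi_t)]=t .
\]
The second identity shows that $\psi\ne0$, and so $t>\nu$. For each $k$,
\[
t+(t-k)(t-\nu)=\E[(\Pi_t-k)\psi(\Pi_t)]\le A\,\E(\Pi_t-k)_+ .
\]
Thus $A\ge\kappa(\nu)$.

\medskip\noindent\textbf{Finite $\nu$: the upper bound.}
Fix $A>\kappa(\nu)$ and let $\alpha=A/d$. For a two-target tensor in which $\varphi$ is a
fixed function of $N$, the function $f$ converges pointwise to
$f_\infty(q)=\E\varphi(\Pi_{\nu+Aq})$. It suffices to verify \eqref{eq:cross} for
$f_\infty$.

If $\nu>0$, choose $t>\nu$ at which the maximum in the definition of $\kappa$ is less than
$A$. The term $k=0$ shows that $q_0=(t-\nu)/A$ lies in $(0,1)$. Choose $k\ge0$ and
$r\in[0,1]$ so that $\varphi(N)=\Ind{N>k}+r\Ind{N=k}$ gives $f_\infty(q_0)=q_0$. Then
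\[
tf_\infty'(q_0)=A\,\E[(\Pi_t-t)\varphi(\Pi_t)]=A\,\E(\Pi_t-k)_+-(t-k)(t-\nu)>t .
\]
So $f'_\infty(q_0)>1$, which implies \eqref{eq:cross}.

If $\nu=0$, take $\varphi(N)=\Ind{N\ge2}+(r/A)\Ind{N=1}$. For $r=1$ we have
$f_\infty(q)=q+A(A/2-1)q^2+O(q^3)$, so $f_\infty(q_+)>q_+$ for some $q_+>0$. This remains
true for some $r<1$. For that $r$ we have $f_\infty(0)=0$ and $f'_\infty(0)=r<1$, which
provides $q_-$.

\medskip\noindent\textbf{Infinite $\nu$.}
Let $W=1/v_1+1/v_2\ge4$ and $\alpha=B\sqrt{2\pi/(dW)}$, with $B>0$ fixed. Note that
$\alpha/v_1\le B\sqrt{2\pi/(dv_1)}\to0$.

Let $B<1$. For a stochastic $\vz\ge\vw$ and a direction with $\norm{\vh}=2$, the bounds
\eqref{eq:variance} and \eqref{eq:clt} give
\[
\alpha\E T_+\le\alpha\sqrt{\frac{dW}{2\pi(1-\alpha)}}+\frac\alpha{w_1}=B+o(1).
\]
So eventually $F$ is a $1$-norm contraction on this convex set for every tensor, and the
solution is unique.

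Let $B>1$, and put $Z_j=\Ind{X_j=1}/v_1-\Ind{X_j=2}/v_2$. Under $\vx(q)$, the variable $Z_j$
has mean $\alpha(Wq-1/v_2)=o(1)$ and variance $(1+o(1))W$. Also
$|Z_j|\le1/v_1=o(\sqrt{dW})$. Take the two-target tensor with
\[
\textstyle\varphi=\Ind{\sum_jZ_j>d\alpha(W/2-1/v_2)} .
\]
By Lindeberg's central limit theorem, $f(q)$ converges to the standard normal distribution
function evaluated at $B\sqrt{2\pi}\,(q-\frac12)$. This limit fixes $q=\frac12$ with slope
$B>1$, so \eqref{eq:cross} eventually holds.
\end{proof}

\section{Algorithms and the spacey random surfer}\label{sec:algorithms}

Theorem~\ref{thm:global} was stated for sets so that it applies to the limit points of an
algorithm or a stochastic process.

\subsection{Four iterations}

The following iterations were shown in \cite{GLY} to converge for $\alpha<1/d$:
\begin{align*}
\text{shifted:}\quad&\vx_{k+1}=\tfrac{\gamma}{1+\gamma}\vx_k+\tfrac1{1+\gamma}F(\vx_k),
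\qquad\gamma\ge0;\\
\text{inner-outer:}\quad&\vx_{k+1}=(1-\tfrac\alpha d)\vx_k+\tfrac\alpha dF(\vx_{k+1});\\
\text{inverse:}\quad&\vx_{k+1}=\tfrac1d\bigl[F(\vx_{k+1},\vx_k,\dots,\vx_k)+\dots
+F(\vx_k,\dots,\vx_k,\vx_{k+1})\bigr].
\end{align*}
The fixed-point iteration is the case $\gamma=0$. Each implicit step has a unique stochastic
solution for every $\alpha<1$ \cite{GLY}.

\begin{theorem}
Let $\tP$ be an order-$m$ stochastic tensor, let $\vv$ be positive, and let
$0<d\alpha\le1+10^{-5}\Phi$. From every stochastic $\vx_0$, all four iterations converge to
the unique solution.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of limit points of the iterates, and let $C$ be the convex hull of
$F(\Omega,\dots,\Omega)$. Both sets are compact, and
$\operatorname{dist}(\vx_k,\Omega)\to0$. Each iteration has the form
$\vx_{k+1}=(1-\omega)\vx_k+\omega\vy_k$, where $\omega\in(0,1]$ is fixed and $\vy_k$ is an
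average of values of $F$ at arguments from $\{\vx_k,\vx_{k+1}\}$. By continuity,
$\operatorname{dist}(\vy_k,C)\to0$. By convexity,
\[
\operatorname{dist}(\vx_{k+1},C)\le(1-\omega)\operatorname{dist}(\vx_k,C)+o(1).
\]
Hence $\Omega\subseteq C$, and Theorem~\ref{thm:global} applies.
\end{proof}

\subsection{The spacey random surfer}

The occupation vector $\vz_t$ of the surfer has $i$th entry equal to one plus the number of
visits to $i$ in the first $t$ steps, divided by $t+n$. From state $j$, the surfer moves
according to the distribution $F(\ve_j,\vz_t,\dots,\vz_t)$ \cite{GLY,BGL}. If $\vv$ is
positive and the occupation vector is frozen at $\vz$, these transitions form a positive
stochastic matrix that depends smoothly on $\vz$. Call its stationary distribution
$\pi(\vz)$.

Following Benson, Gleich, and Lim~\cite{BGL}, we use Bena\"im's theorem~\cite{Ben} on
vertex-reinforced walks. For such a family of matrices, it says that the set of limit points
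of $\vz_t$ is almost surely a compact set that the flow of $\dot\vz=\pi(\vz)-\vz$ maps onto
itself.

\begin{theorem}
Let $\tP$ be an order-$m$ stochastic tensor, let $\vv$ be positive, and let
$d\alpha\le1+10^{-5}\Phi$. Then $\vz_t$ converges almost surely to the unique solution.
\end{theorem}

\begin{proof}
Let $L$ be the limit set. Each point $\vz(0)\in L$ has a backward orbit in $L$, and
$\vz(0)=\int_0^\infty e^{-s}\pi(\vz(-s))\,ds$. Hence
$L\subseteq\operatorname{conv}\pi(L)$. Since $\pi(\vz)=F(\pi(\vz),\vz,\dots,\vz)$, the
compact set $L\cup\pi(L)$ is self-sustaining. Theorem~\ref{thm:global} applies.
\end{proof}

\section{Discussion}

The value $1/(m-1)$ is the uniqueness threshold exactly when $\vv$ has a zero entry. For
every other $\vv$, the two smallest entries determine the size of the improvement up to
absolute constants, and they determine the leading term of the threshold when
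$(m-1)v_2\to\infty$. One state with a tiny teleportation probability does not remove the
improvement, but two such states do.

We have not optimized the constants in Theorem~\ref{thm:main}, and we have not found the
exact threshold when $(m-1)v_2$ stays bounded. Our convergence results cover the range
$d\alpha\le1+10^{-5}\Phi$ rather than the whole interval below $\astar$. They give no rate,
and they do not include Newton's method. It would be interesting to know whether the shifted
iteration, with a suitable shift, converges for every tensor whenever $\alpha<\astar$.

\appendix

\section{Proof of Lemma~\ref{lem:tools}}\label{app}

(a) Take the two families to be independent of each other. Replace one variable at a time,
conditioning on all the others.

(b) For $t_1,\dots,t_d\in[0,1]$, we claim that
\[
\Bigl(\sum_jt_j-k\Bigr)_+\le\sum_{|J|=k+1}\ \prod_{j\in J}t_j .
\]
In each variable, the left side is convex and the right side is affine. So it suffices to
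check the vertices of the cube, where the claim reads $(N-k)_+\le\binom N{k+1}$. Now put
$t_j=Z_j/K$ and take expectations.

(c) Let $r=1-q$ and $G=\sum_{j=0}^{d-1}r^j$, so that $1-r^d=qG$. By Chebyshev's sum
inequality,
\[
d-G=q\sum_{j=0}^{d-1}(d-1-j)r^j\ge\frac{q(d-1)}2\,G .
\]
Thus $G\le d/(1+(d-1)q/2)$.

(d) Put $a=\delta/K$. Let the $\xi_j$ be independent, equal to $1$ and $-1$ with probability
$a$ each, and zero otherwise. The inequality $\E(Y_j-t)_+\le\E(K\xi_j-t)_+$ holds for
$|t|\ge K$ and for $t=0$. It extends to all $t$, because the left side is convex and the
right side is affine on $[-K,0]$ and on $[0,K]$. Let $S=\sum_j\xi_j$. By (a), the
Cauchy--Schwarz inequality, and (c),
\[
\E\Bigl(\sum_jY_j\Bigr)_+\le\frac K2\,\E|S|\le\frac K2\sqrt{\E S^2\,\Pr(S\ne0)}
\le\frac K2\sqrt{2ad\,\bigl(1-(1-2a)^d\bigr)}\le\frac{d\delta}{\sqrt{1+(d-1)a}} .
\]

\end{document}
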